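\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The radius of a fat vertex: IETI-DP condition number bounds for smooth splines on planar domains with T-junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
IETI-DP solvers for discontinuous Galerkin Isogeometric Analysis treat a T-junction by making all B-splines primal that do not vanish there. The known condition number bound for these ``fat vertices'' is $Cp(1+\log p+\log(H/h))^2$, the same as for point constraints. We determine what the additional constraints achieve. We consider planar diffusion problems, shape-regular patches, quasi-uniform grids and interfaces whose length is comparable to the patch size. The splines have degree $p$, and their inner knots have a common multiplicity $m$ that is at most a fixed fraction of $p+1$. Suppose that all interior vertices are T-junctions of three patches, that at most two patches meet at boundary vertices, and that the coefficients satisfy a local monotonicity condition. Then the condition number of the unmodified solver is at most $C(1+\log(1+mH/(ph)))^2$. For fixed $m$, this bound decreases with the degree. We prove a matching lower bound for affine patches with comparable grids and coefficients and a fixed penalty parameter. A regular cross point can force growth like $\log^2p$. With at most $p-m$ further primal degrees of freedom per end of an interface, the upper bound holds without the conditions on the vertices and the coefficients.
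\end{abstract}

\section{Introduction}
\label{sec:1}

In Isogeometric Analysis (IgA)~\cite{HCB}, a domain is usually described by several patches, each carrying a tensor-product spline space. Patches with non-matching grids can be coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method~\cite{Arnold}. The resulting systems can be solved by Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) methods~\cite{KPJT,HL}, using the artificial interfaces of Dryja, Galvis and Sarkis~\cite{DGS}.

Schneckenleitner and Takacs~\cite{STnum,STT} extended these solvers to decompositions with T-junctions. They declare every B-spline that is non-zero at a vertex to be primal. At a T-junction there are up to $p+1$ such functions on one edge, and they speak of a \emph{fat vertex}. In~\cite{STT}, they bound the condition number by
\begin{equation}\label{eq:old}
C\,p\,\Big(1+\log p+\max_k\log\frac{H_k}{h_k}\Big)^2,
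\end{equation}
where $p$ is the spline degree, $H_k$ are the patch sizes and $h_k$ are the grid sizes. This is also the bound for point constraints on conforming decompositions~\cite{SThp,STdG}, and the one obtained recently by Takacs and Tyoler~\cite{TTy} for T-junctions with nested trace spaces. Fat vertices occur as well in isogeometric BDDC methods~\cite{BPSWZ}, whose analysis is not explicit in $p$.

A fat vertex is thus more expensive than a point constraint, yet the theory credits it with no gain. The experiments in~\cite{STnum}, on the other hand, show condition numbers that \emph{fall} when the smoothness is raised, and when the degree of maximally smooth splines is raised. This leads to the question studied here: how large is the part of an interface that a fat vertex controls, and what does this imply for the solver?

We work under the geometric hypotheses of~\cite{STT}, including a lower bound on the interface lengths. In addition, all inner knots have the same multiplicity $m$, which is at most a fixed fraction of $p+1$. This includes splines of maximum smoothness, $m=1$. We show that a fat vertex acts on a length of order $ph/m$. Suppose that all interior vertices are T-junctions of three patches, that at most two patches meet at boundary vertices, and that the patch passing through a junction never has a much smaller coefficient than both of the others. Then the solver of~\cite{STT}, without any change, has a condition number of at most
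\begin{equation}\label{eq:new}
C\,\Big(1+\max_k\log\Big(1+\frac{m}{p}\,\frac{H_k}{h_k}\Big)\Big)^2 .
\end{equation}
Compared with~\eqref{eq:old}, the factor $p$ has disappeared, and inside the logarithm $p$ has moved from the numerator to the denominator. For $m=1$, the condition number stays bounded as long as the number of elements per edge is $O(p)$. To our knowledge, all earlier degree-explicit bounds for IETI-DP increase with $p$.

The order~\eqref{eq:new} is attained for affine patches with comparable grids and coefficients and a fixed penalty parameter. The hypothesis on the vertices cannot be dropped, since for four squares meeting in a point the condition number is at least $c\log^2p$. In this sense, T-junctions are better for the solver than regular cross points. If the regular vertices are fattened too, then~\eqref{eq:new} holds without the conditions on the vertices and the coefficients.

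The proof has three parts. First, a smooth spline that vanishes to the left of a point is exponentially small, in terms of $p$, on an interval of length $cph/m$ to its right. This is a spline counterpart of Lorentz's theorem on incomplete polynomials~\cite{Lorentz}. Second, the stem of the T carries only point constraints, but it inherits the estimate from the other two interfaces. We see this by going around the vertex, in the spirit of the acceptable paths of~\cite{KWD}. Third, we need a discrete extension theorem that loses neither a factor $p$, as the one in~\cite{SThp} does, nor a factor $\log p$. For polynomials, such theorems are classical~\cite{BCMP,BDM}. We did not find one for splines in the literature and include a proof.

Sections~\ref{sec:2} and~\ref{sec:3} describe the model problem and its discretization. Section~\ref{sec:4} recalls the solver and states the results. In Section~\ref{sec:5}, we compare them with published experiments, and Section~\ref{sec:6} concludes. The proofs are collected in the Appendix.

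\section{The model problem}
\label{sec:2}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain that is split into non-overlapping patches $\Omega^{(k)}=G_k((0,1)^2)$, $k=1,\dots,K$, with diameters $H_k$. Given $f\in L_2(\Omega)$ and constants $\alpha_k>0$, we seek $u\in H^1_0(\Omega)$ with
\[
\sum_{k=1}^K\alpha_k\int_{\Omega^{(k)}}\nabla u\cdot\nabla v\dd x=\int_\Omega fv\dd x\qquad\text{for all } v\in H^1_0(\Omega).
\]

The corners of the patches are called \emph{vertices}. They cut each $\partial\Omega^{(k)}$ into arcs. We suppose that each arc is either a whole edge lying on $\partial\Omega$ or is shared with one other patch $\Omega^{(\ell)}$. In the second case, it is the \emph{interface} $\Gamma^{(k,\ell)}$, and we write $\ell\in\mathcal N_\Gamma(k)$. Two patches share at most one interface, and a vertex on $\partial\Omega$ is a corner of all patches that contain it. A vertex in the interior of an edge of $\Omega^{(k)}$ is a \emph{T-junction}, and $\Omega^{(k)}$ is its \emph{through patch}.

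\begin{assumption}\label{ass:geo}
The maps $G_k$ are piecewise smooth, and $G_k/H_k$ is bi-Lipschitz with constant $C_1$. At most $C_2$ patches meet in any vertex. All interfaces satisfy $H_k\le C_3|\Gamma^{(k,\ell)}|$.
\end{assumption}

Consequently, each patch has a bounded number of neighbors, and all patches and arcs that meet in a vertex have comparable size.

\section{The discretization using IgA and SIPG}
\label{sec:3}

On each patch we take tensor-product splines of degree $p\ge1$ over open knot vectors and map them to $\Omega^{(k)}$ by $G_k$. The space $V^{(k)}$ consists of the resulting functions that vanish on $\partial\Omega$. Let $\widehat h_k$ be the largest knot span and $h_k:=H_k\widehat h_k$. The grids of different patches are unrelated.

\begin{assumption}\label{ass:grid}
All non-empty knot spans of the patch $\Omega^{(k)}$ have length at least $\widehat h_k/C_4$. All inner knots of all patches have the same multiplicity $m\in\{1,\dots,p\}$, and
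\[
p+1\le C_5\,(p+1-m).
\]
\end{assumption}

The splines are thus $C^{p-m}$ inside the patches. For $m=1$, one can take $C_5=2$ for every degree. We define
\[
\rho_k:=\min\Big\{1,\frac{(p+1)\widehat h_k}{m}\Big\},\qquad
\eta_{k\ell}:=\frac{\min\{h_k,h_\ell\}}{p^2},\qquad
\overline\eta_{k\ell}:=\frac{\max\{h_k,h_\ell\}}{p^2}.
\]
Up to constants, $1/\rho_k$ is the number of B-splines along an edge divided by $p+1$. The SIPG method on $V^{(1)}\times\dots\times V^{(K)}$ uses the symmetric bilinear form determined by
\begin{equation}\label{eq:sipg}
\begin{aligned}
a_h(v,v)=\sum_{k=1}^K\alpha_k\Big(&|v^{(k)}|^2_{H^1(\Omega^{(k)})}
+\sum_{\ell\in\mathcal N_\Gamma(k)}\int_{\Gamma^{(k,\ell)}}\frac{\partial v^{(k)}}{\partial n_k}\,(v^{(\ell)}-v^{(k)})\dd s\\
&+\sum_{\ell\in\mathcal N_\Gamma(k)}\frac{\delta}{\eta_{k\ell}}\,\|v^{(\ell)}-v^{(k)}\|^2_{L_2(\Gamma^{(k,\ell)})}\Big),
\end{aligned}
\end{equation}
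where $n_k$ is the outer normal and $\delta\ge1$ is the penalty parameter.

\section{The dG IETI-DP solver}
\label{sec:4}

We recall the solver of~\cite{STT} in its skeleton form.

\subsection{Local subspaces and local problem}

The local unknowns of a patch are $u^{(k)}\in V^{(k)}$ and, for each $\ell\in\mathcal N_\Gamma(k)$, a function $u^{(k,\ell)}\in V^{(\ell)}|_{\Gamma^{(k,\ell)}}$ on an artificial interface. The latter is expanded in those B-splines of $V^{(\ell)}$ that do not vanish identically on $\Gamma^{(k,\ell)}$. The local form is the $k$-th summand of~\eqref{eq:sipg}, with $v^{(k,\ell)}$ in place of $v^{(\ell)}$.

Throughout, $\delta$ is so large that the term with the normal derivative in each local form is at most half of the sum of the other two terms. By the elementwise inverse trace inequality, this holds above a threshold that is independent of $p$ and of the grid sizes, cf.~\cite[Lemma~4.2]{STdG}.

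Eliminating the interior degrees of freedom gives a block diagonal Schur complement $S$ on the skeleton space $W$. We identify functions in $W$ with their coefficient vectors. Let $\cH_k$ be the extension into $V^{(k)}$ with minimal $H^1$-seminorm. By the choice of $\delta$, the quantity $\|u\|_S^2$ lies between $1/2$ and $3/2$ times
\begin{equation}\label{eq:energy}
\sum_{k=1}^K\alpha_k\Big(|\cH_ku^{(k)}|^2_{H^1(\Omega^{(k)})}+\sum_{\ell\in\mathcal N_\Gamma(k)}\frac{\delta}{\eta_{k\ell}}\|u^{(k)}-u^{(k,\ell)}\|^2_{L_2(\Gamma^{(k,\ell)})}\Big).
\end{equation}

\subsection{Primal degrees of freedom}

In the \emph{standard choice}, a B-spline of $V^{(k)}$ is primal if it does not vanish at some vertex. We also allow to \emph{fatten} an interface at an end $\x$ that is a corner of both adjacent patches. This means that in one of the two patches, the first $p+1-m$ B-splines along the interface, counted from $\x$, are made primal, unless they are removed by the boundary condition. This adds at most $p-m$ primal degrees of freedom.

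The remaining B-splines with non-zero trace on $\partial\Omega^{(k)}$ are called \emph{dual}. The trace of a dual B-spline is supported in a single interface. The subspace $\widetilde W\subset W$ is defined by requiring that all copies of a primal B-spline have the same coefficient.

We call $\Gamma^{(k,\ell)}$ \emph{fat} at its end $\x$ if it has been fattened there, or if $\x$ is not a corner of one of the two patches. Otherwise it is \emph{thin} at $\x$. At a T-junction of three patches, the two interfaces of the through patch are always fat, whereas the stem is in general thin.

\begin{assumption}\label{ass:vertex}
At each vertex $\x$, at most one interface is thin. If $\Gamma^{(k,\ell)}$ is thin at $\x$, then
\[
\min\{\alpha_k,\alpha_\ell\}\le C_6\,\alpha_i\qquad\text{and}\qquad \min\{h_i,h_j\}\le C_6\max\{h_k,h_\ell\}
\]
hold for all patches $\Omega^{(i)}$ and all interfaces $\Gamma^{(i,j)}$ that meet in $\x$.
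\end{assumption}

If at most three patches meet in $\x$, then every interface at $\x$ belongs to $\Omega^{(k)}$ or $\Omega^{(\ell)}$, so the condition on the grid sizes holds automatically.

\subsection{The IETI system and its preconditioner}

Every dual B-spline has exactly two copies. The jump matrix $B$ has one row for each such pair and forms the difference of the two coefficients. Hence, for $u\in\widetilde W$, the vector $Bu$ represents, up to signs, the functions
\[
g_{k\ell}:=u^{(k)}|_{\Gamma^{(k,\ell)}}-u^{(\ell,k)}.
\]
Each $g_{k\ell}$ is a linear combination of dual B-splines of $V^{(k)}$, and we extend it by zero to $\partial\Omega^{(k)}$. The matrix $B_D$ arises from $B$ by multiplying the entries that belong to the local unknowns of $\Omega^{(k)}$ on $\Gamma^{(k,\ell)}$ with $\beta_{k\ell}:=\alpha_\ell/(\alpha_k+\alpha_\ell)$. With $\widetilde S$ the restriction of $S$ to $\widetilde W$, the system matrix and the scaled Dirichlet preconditioner are
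\[
F=B\widetilde S^{-1}B^\top\qquad\text{and}\qquad M_{\mathrm{sD}}=B_DSB_D^\top.
\]
We suppose that there is at least one dual B-spline, since otherwise no iteration is needed.

\subsection{Condition number estimates}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:geo}, \ref{ass:grid} and~\ref{ass:vertex},
\[
\kappa(M_{\mathrm{sD}}F)\le C\Lambda^2,\qquad\text{where}\qquad \Lambda:=1+\max_k\log\frac1{\rho_k},
\]
and $C$ depends only on $C_1,\dots,C_6$.
\end{theorem}

The quantity $\Lambda^2$ has the order~\eqref{eq:new}. Assumption~\ref{ass:vertex} is satisfied in the following two situations.

\begin{corollary}\label{cor}
Let Assumptions~\ref{ass:geo} and~\ref{ass:grid} hold. Then $\kappa(M_{\mathrm{sD}}F)\le C\Lambda^2$ in each of the following cases.
\begin{itemize}
\item[(a)] The standard primal degrees of freedom are used, every interior vertex is a T-junction of three patches, and at most two patches meet in any boundary vertex. At every T-junction, the through patch $\Omega^{(i)}$ and the other two patches $\Omega^{(k)}$, $\Omega^{(\ell)}$ satisfy $\min\{\alpha_k,\alpha_\ell\}\le C_6\alpha_i$.
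\item[(b)] All thin ends are fattened. Then the coefficients $\alpha_k$ are arbitrary, and $C$ depends only on $C_1,\dots,C_5$.
\end{itemize}
\end{corollary}

Case (a) covers layers of patches that are shifted against each other like the rows of a brick wall. The next theorem shows that a single T-junction can force the order $\Lambda^2$, with or without fattening.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:geo} and~\ref{ass:grid} hold, and let $\x$ be a T-junction with through patch $\Omega^{(k)}$. For both interfaces $\Gamma^{(k,\ell)}$ that end in $\x$, suppose that $G_\ell^{-1}\circ G_k$ is affine on $G_k^{-1}(\Gamma^{(k,\ell)})$ and that $h_\ell/h_k$ and $\alpha_\ell/\alpha_k$ lie in $[1/C_7,C_7]$. Then
\[
\kappa(M_{\mathrm{sD}}F)\ge \frac c\delta\Big(1+\log\frac1{\rho_k}\Big)^2,
\]
where $c>0$ depends only on $C_1,\dots,C_5$ and $C_7$.
\end{theorem}

Finally, Theorem~\ref{thm:upper} fails without Assumption~\ref{ass:vertex}. The mechanism is the one familiar from the $p$-version of the finite element method~\cite{BCMP}.

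\begin{proposition}\label{prop:cross}
Split $\Omega=(-1,1)^2$ into four unit squares with affine geometry functions and $\alpha_k=1$. Let Assumption~\ref{ass:grid} hold and use the standard primal degrees of freedom. Then $\kappa(M_{\mathrm{sD}}F)\ge c\log^2p$, where $c>0$ depends only on $C_4$ and $C_5$.
\end{proposition}

\section{Comparison with published experiments}
\label{sec:5}

For fixed grids, our bounds depend on the degree and the smoothness only through the ratio $(p+1)/m$. We have not run new computations, but this prediction can be compared with~\cite[Table~3]{STnum}. That table lists condition numbers for $2\le p\le7$ and all smoothnesses, on a fixed grid for a ring of 20 patches with T-junctions. Table~\ref{tab} shows all of its entries with $(p+1)/m\ge2$, sorted by this ratio.

\begin{table}[h]
\centering
\begin{tabular}{c|l||c|l}
\toprule
$(p+1)/m$ & $\kappa$ \ $(p,m)$ & $(p+1)/m$ & $\kappa$ \ $(p,m)$\\
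\midrule
$2$ & 5.2 (3,2),\ 5.3 (5,3),\ 5.3 (7,4) & $4$ & 4.5 (3,1),\ 4.5 (7,2)\\
$7/3$ & 5.1 (6,3) & $5$ & 4.2 (4,1)\\
$5/2$ & 5.0 (4,2) & $6$ & 4.0 (5,1)\\
$8/3$ & 5.0 (7,3) & $7$ & 3.8 (6,1)\\
$3$ & 4.6 (2,1),\ 4.9 (5,2) & $8$ & 3.5 (7,1)\\
$7/2$ & 4.7 (6,2) & & \\
\bottomrule
\end{tabular}
\caption{Condition numbers from~\cite{STnum}, rearranged}\label{tab}
\end{table}

Apart from the entry for $p=2$, the values follow one decreasing curve to within $0.1$. This is only an illustration: we have not verified our assumptions for that geometry, and estimates up to constants do not predict individual values.

\section{Conclusions}
\label{sec:6}

Under Assumptions~\ref{ass:geo}--\ref{ass:vertex}, the condition number is controlled by the number of basis functions along an edge divided by $p+1$, and Theorem~\ref{thm:lower} shows that this cannot be improved in general. The analysis suggests fattening the regular vertices as well, which gives a bound that does not grow with the degree for arbitrary coefficient jumps. As in~\cite{STT}, the constants depend on the minimal interface length. Splines whose smoothness is small compared with their degree, knots of varying multiplicity and three-dimensional domains are not covered.

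\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{subsection}{0}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants named in the result being proved, and $a\eqsim b$ if $a\lesssim b\lesssim a$. We put
\[
q:=p+1,\qquad \nu:=q-m,\qquad\text{so that}\qquad \nu\le q\le C_5\nu .
\]
In particular, a factor $C^q$ can always be written as $C^\nu$ with a larger $C$. Unless a subscript says otherwise, $\|\cdot\|$ is the $L_2$-norm, and $\|\cdot\|_T$ is the $L_2$-norm on $T$. We use $|f|^2_{H^{1/2}(T)}=\int_T\int_T(f(x)-f(y))^2|x-y|^{-2}\dd x\dd y$.

\subsection{The radius of a fat vertex}

Let $X\subset H^\nu(0,1)$ be the space of splines of degree $p$ with breakpoints $0=\zeta_0<\dots<\zeta_N=1$ and inner knots of multiplicity $m$. The spans lie in $[h/C_4,h]$, where $h\le1$. We set
\[
X_0:=X\cap H^1_0(0,1),\qquad \rho:=\min\{1,qh/m\},\qquad d(x):=\min\{x,1-x,\rho\}.
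\]
The B-splines $b_i$ form a non-negative partition of unity. Their supports $I_i$ consist of at most $\lceil q/m\rceil$ spans, so $|I_i|\le2\rho$. By de~Boor's theorem, see~\cite[Theorem~4.41]{Schumaker}, there are linear functionals $\lambda_i$ with $\lambda_i(b_j)=\delta_{ij}$ and
\begin{equation}\label{eq:deboor}
|\lambda_i(f)|\le(2q+1)\,9^{q-1}\,|I_i|^{-1/2}\|f\|_{I_i}.
\end{equation}

\begin{lemma}\label{lem:bspline}
For almost all $x\in I_i$, we have $|b_i^{(\nu)}(x)|\le(Cq/d(x))^\nu$ and $|I_i|\gtrsim d(x)$. If $b_i$ has at most $m$ knots at $0$, then $d(x)$ can be replaced by $\min\{1-x,\rho\}$.
\end{lemma}
\begin{proof}
Let $I\ni x$ be spanned by $r+1$ consecutive knots of $b_i$, where $m\le r\le q$. If no breakpoint occurs more than $m$ times among them, then $|I|\ge\lfloor r/m\rfloor h/C_4$, and so $r/|I|\le2C_4m/h\le2C_4q/\rho$. Otherwise, $0$ or $1$ occurs more than $m$ times, and $r/|I|$ is at most $q/x$ or $q/(1-x)$, respectively. The case $r=q$ gives the bound for $|I_i|$.

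The derivative of a B-spline of degree $r$ is the difference of two B-splines of degree $r-1$, each multiplied by $r$ and divided by the length of its support. Applying this for $r=p,\dots,m$ shows that $b_i^{(\nu)}(x)$ is a sum of at most $2^\nu$ terms. Each is bounded by a product of $\nu$ quotients $r/|I|$ of the kind just estimated.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $[x_*,x_*+l]\subset[0,1]$ with $l\gtrsim1$. Let $g$ be a linear combination of B-splines that are supported in this interval and have at most $m$ knots at $x_*$. There is a constant $c_0\eqsim1$ with $c_0\le l/2$ such that
\[
|g(x)|\le\Big(\frac{x-x_*}{c_0\rho}\Big)^{\nu}\rho^{-1/2}\,\|g\|_{(x_*,x_*+3\rho)}\qquad\text{for } x_*\le x\le x_*+c_0\rho ,
\]
where $g$ is extended by zero.
\end{lemma}
\begin{proof}
Let $x\le x_*+\rho l/2$. Then $\min\{1-y,\rho\}\gtrsim\rho$ for all $y\le x$. Each $b_i$ in the expansion of $g$ vanishes at $x_*$ together with its derivatives of order less than $\nu$. Taylor's formula and Lemma~\ref{lem:bspline} give
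\[
b_i(x)\le\frac{(x-x_*)^\nu}{\nu!}\Big(\frac{Cq}{\rho}\Big)^\nu\le\Big(\frac{C'(x-x_*)}{\rho}\Big)^\nu .
\]
At most $q$ of these functions are non-zero at $x$. They satisfy $|I_i|\gtrsim\rho$ and $I_i\subset[x_*,x_*+3\rho]$. By~\eqref{eq:deboor}, their coefficients are at most $C^q\rho^{-1/2}\|g\|_{(x_*,x_*+3\rho)}$. The factor $qC^q$ is absorbed into $c_0^{-\nu}$.
\end{proof}

\subsection{A discrete extension theorem}

If $f\in H^\nu(-1,1)$ has the coefficients $c_j$ with respect to the orthonormal Legendre polynomials, then
\begin{equation}\label{eq:legendre}
\int_{-1}^1(1-x^2)^r|f^{(r)}|^2\dd x=\sum_{j\ge r}\frac{(j+r)!}{(j-r)!}\,c_j^2\qquad\text{for } 0\le r\le\nu .
\end{equation}
Part (a) of the next lemma is known, see~\cite{TT,SMS}; we repeat the short argument. Let $t_*:=\rho/q$.

\begin{lemma}\label{lem:jb}
(a) For $f\in H^1_0(0,1)$, there is $v\in X_0$ with $\|f-v\|\le t_*\|f'\|$ and $\|v'\|\le\|f'\|$.

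(b) All $g\in X$ satisfy $\|d\,g'\|\lesssim q\|g\|$.
\end{lemma}
\begin{proof}
(a) Let $c(Y)$ be the least constant with $\inf_{y\in Y}\|f-y\|\le c(Y)\|f'\|$ for all $f\in H^1$. Let $\Pi$ be the $L_2$-projection onto the space $X'$ of derivatives, and put $v:=f(0)+\int_0^x\Pi f'$. Then $e:=f-v$ lies in $H^1_0$ and $e'\perp X'$. With an antiderivative $E$ of $e$, we get $\|e\|^2=-(e',E-\Pi E)\le c(X')\|f'\|\|e\|$. In particular, $c(X)\le c(X')$. Repeating this step reduces $X'$ to the discontinuous piecewise polynomials of degree $m-1$, so $c(X')\le h/m$ by~\eqref{eq:legendre}. Since $X'$ contains the polynomials of degree $p-1$, also $c(X')\le1/q$.

(b) Lemma~\ref{lem:bspline} and~\eqref{eq:deboor} yield
\[
\|d^\nu g^{(\nu)}\|^2\le(Cq)^{2\nu}q\sum_i\lambda_i(g)^2|I_i|\le(C_0q)^{2\nu}\|g\|^2
\]
for some $1\le C_0\lesssim1$. Let $M:=2C_0q\ge2\nu$. For $j\le M$, we have $j(j+1)\le2M^2$. For $j>M$, we have $j(j+1)\le2M^2(j/M)^{2\nu}$ and $(j+\nu)!/(j-\nu)!\ge(j/2)^{2\nu}$. So~\eqref{eq:legendre} gives
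\[
\|f'\|^2_{(-1/2,1/2)}\lesssim M^2\big(\|f\|^2_{(-1,1)}+(2/M)^{2\nu}\|f^{(\nu)}\|^2_{(-1,1)}\big).
\]
We scale this estimate to the intervals $(y-l,y+l)$ with $l=d(y)/2$, on which $l\le d\le3l$. Since $d$ is $1$-Lipschitz, we can choose such intervals with bounded overlap whose middle halves cover $(0,1)$. Summation gives $\|dg'\|^2\lesssim M^2(\|g\|^2+(2/M)^{2\nu}\|d^\nu g^{(\nu)}\|^2)\le2M^2\|g\|^2$.
\end{proof}

Our main tool is the operator
\[
(Jf)(x):=xf(x)+q\int_x^1f(y)\dd y .
\]
Direct calculation shows
\begin{equation}\label{eq:J}
(Jf,f)=\int_0^1xf^2\dd x+\frac q2\Big(\int_0^1f\dd x\Big)^2\ge0,\qquad (Jf)'=xf'-pf,
\end{equation}
and $J(a-x)_+^r=a(a-x)_+^r+\frac{p-r}{r+1}(a-x)_+^{r+1}$ for $0<a\le1$. A basis of $X$ is given by $(\zeta_j-x)_+^r$ with $\nu\le r\le p$ for $0<j<N$, and with $0\le r\le p$ for $j=N$. Hence $J$ maps $X$ into itself. Its eigenvalues on $X$ are the positive knots $a_1\le a_2\le\dots$, repeated according to their multiplicities. For $i\le q$, we have $a_i\eqsim\min\{1,\lceil i/m\rceil h\}$. Therefore,
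\[
\omega:=q\sum_{i=1}^q\max\Big\{1,\frac1{\lceil i/m\rceil h}\Big\}\eqsim q\sum_{i=1}^q\frac1{a_i},\qquad\frac{q^2}\rho\lesssim\omega\le\frac{q^2}h .
\]
The number $\omega$ depends only on $p$, $m$ and $h$, so it is the same for both ends of the interval and for both directions of a patch. The next lemma is an analogue of Newman's inequality for M\"untz polynomials~\cite{Newman}.

\begin{lemma}\label{lem:markov}
All $g\in X$ satisfy $\|g'\|\lesssim\omega\|g\|$.
\end{lemma}
\begin{proof}
Let $L:=a_q\eqsim\rho$. Define $J$ on $X|_{(0,L)}$ with the upper limit $L$ instead of $1$, and let $A$ be its inverse. The eigenvalues of $A$ are the numbers $1/a_i$ with $a_i<L$, and $1/L$ with multiplicity $q$. Hence $\operatorname{tr}A\lesssim\omega/q$ and $\operatorname{tr}A^2>0$. By~\eqref{eq:J}, $A_s:=(A+A^*)/2$ is positive semidefinite, so
\[
\|A\|^2\le\operatorname{tr}(A^*A)=2\operatorname{tr}A_s^2-\operatorname{tr}A^2\le2(\operatorname{tr}A)^2 .
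\]
For $f:=Ag$, we have $g'=xf'-pf$ on $(0,L)$. After rescaling $(0,L)$ to $(0,1)$, the corresponding value of $\rho$ is $\gtrsim1$. So Lemma~\ref{lem:jb}(b) gives $\|g'\|_{(0,L/2)}\lesssim q\|f\|_{(0,L)}\lesssim\omega\|g\|$. The other end is treated in the same way. In between, $d\gtrsim\rho$, and Lemma~\ref{lem:jb}(b) applies directly.
\end{proof}

\begin{lemma}\label{lem:layer}
For $1/\omega\lesssim t\le1$, there is $\psi_t\in X$ with $\psi_t(0)=1$, $\psi_t(1)=0$ and $\|\psi_t\|^2+t^2\|\psi_t'\|^2\lesssim t$.
\end{lemma}
\begin{proof}
We may change $t$ by a bounded factor. For $t\ge1/q$, take $(1-x)^j$ with $j=\min\{p,\lceil1/t\rceil\}$. For $\zeta_1/q\le t\le1/q$, take $(1-x/\zeta_j)_+^p$ with $\zeta_j\eqsim qt$. If $q<8$, this covers all cases. So let $q\ge8$ and $1/\omega\le t\le\zeta_1/q$.

The partial sums of $\sum_i1/a_i$ start at $1/\zeta_1$, at most double in each step, and are $\gtrsim\omega/q$ after $\lfloor q/4\rfloor$ terms. Hence there is $1\le M\le q/4$ with $\sigma:=\sum_{i\le M}1/a_i\eqsim1/(qt)$. Define
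\[
\Phi_i(z):=\prod_{j\le i}\Big(1-\frac z{a_j}\Big)^{-1},\qquad R(z):=\frac{\Phi_M(z)-1}z=\sum_{i\le M}\frac{\Phi_i(z)}{a_i},
\]
\[
\psi(x):=-\frac1\sigma\sum_{a>x}\operatorname*{Res}_{z=a}\,(z-x)^pz^{-q}R(z),
\]
where $a$ runs through the poles of $R$. A pole $a$ of order $\mu$ contributes a combination of the functions $(a-x)_+^r$ with $p-\mu<r\le p$. So $\psi\in X$ and $\psi(1)=0$. The residues of $R(z)/z$ add up to zero, and $R(0)=\sigma$. So $\psi(0)=1$.

Let $\widehat\psi(\xi):=\int_0^1\psi(x)e^{\mathrm i\xi x}\dd x$ for $\xi>0$. With the Taylor polynomial $T$ of degree $p$ of the exponential function,
\[
\int_0^z(z-x)^pe^{\mathrm i\xi x}\dd x=p!\,(\mathrm i\xi)^{-q}\big(e^{\mathrm i\xi z}-T(\mathrm i\xi z)\big).
\]
The function $(e^{\mathrm i\xi z}-T(\mathrm i\xi z))z^{-q}$ is entire. The residues of $T(\mathrm i\xi z)z^{-q}R(z)=O(z^{-2})$ add up to zero. With $y:=q/\xi$, the residue theorem therefore gives
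\begin{equation}\label{eq:contour}
\widehat\psi(\xi)=-\frac{p!}{\sigma(\mathrm i\xi)^q}\,\frac1{2\pi\mathrm i}\int_{\operatorname{Im}z=-y}e^{\mathrm i\xi z}z^{-q}R(z)\dd z .
\end{equation}
On the line of integration, put $\theta:=y/|z|\le1$. We have $p!\,e^qq^{-q}\lesssim q^{-1/2}$ and $\int\theta^{q-M-1}|\mathrm dz|\lesssim yq^{-1/2}$. So, if $R$ is replaced by any function bounded by $A\theta^{-M-1}$, the right-hand side of~\eqref{eq:contour} is $\lesssim A/(\sigma\xi)$ in modulus.

Now $|1-z/a|\ge\theta$ for all $a>0$, so $|\Phi_i|\le\theta^{-M}$ and $|\Phi_i-1|\le\sigma|z|\theta^{-M}$. It follows that
\[
|R|\le\min\{\sigma,2/y\}\,\theta^{-M}\qquad\text{and}\qquad|R-\sigma|\le\sigma^2y\,\theta^{-M-1}.
\]
The first bound gives $|\widehat\psi(\xi)|\lesssim\min\{1/\xi,1/(q\sigma)\}$. Replacing $R$ by the constant $\sigma$ in~\eqref{eq:contour} yields $-1/(\mathrm i\xi)$, so the second bound gives $|\widehat\psi(\xi)+1/(\mathrm i\xi)|\lesssim q\sigma/\xi^2$. Hence $|\widehat{\psi'}(\xi)|=|1+\mathrm i\xi\widehat\psi(\xi)|\lesssim\min\{1,q\sigma/\xi\}$. By Plancherel's theorem, $\|\psi\|^2\lesssim1/(q\sigma)\eqsim t$ and $\|\psi'\|^2\lesssim q\sigma\eqsim1/t$.
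\end{proof}

For $g\in L_2(0,1)$, let
\[
\cK(t,g)^2:=\min_{f\in H^1_0(0,1)}\big(\|g-f\|^2+t^2\|f'\|^2\big),
\]
and let $\cK_X(t,g)$ be defined in the same way with $f\in X_0$. Both are norms in $g$, and $\cK(t,g)/t$ is non-increasing in $t$.

\begin{lemma}\label{lem:K}
For $g\in X_0$ and $t\ge1/\omega$, we have $\cK_X(t,g)\lesssim\cK(t,g)$.
\end{lemma}
\begin{proof}
For $t\ge t_*$, apply Lemma~\ref{lem:jb}(a) to the minimizer $f$. So let $t<t_*$, and put $\tau:=qt$ and $E:=\tau(J+\tau)^{-1}$. By~\eqref{eq:J}, $E$ is a contraction on $L_2$, and it maps $X$ into $X$. For $f\in H^1$, the function $e:=Ef$ lies in $H^1$ and satisfies
\begin{equation}\label{eq:ode}
(x+\tau)e'-pe=\tau f',\qquad(1+\tau)e(1)=\tau f(1).
\end{equation}
If $f\in H^1_0$, testing with $-e$ gives $(p+\frac12)\|e\|^2\le\tau\|f'\|\|e\|$, so $\|Ef\|\le2t\|f'\|$. Consequently, $\|Eg\|\lesssim\cK(t,g)$. The same holds for the operator $\overline E$ obtained by the reflection $x\mapsto1-x$.

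Define $e:=Eg$, $u:=g-e$, $\overline e:=\overline Eu$ and $v:=u-\overline e$, all of which lie in $X$. Then $\|e\|+\|\overline e\|\lesssim\cK(t,g)$. From~\eqref{eq:ode} and its reflection,
\[
\tau u'=xe'-pe,\qquad\tau v'=(1-x)\overline e'+p\overline e,\qquad(1-x+\tau)v'=(1-x)u'+p\overline e .
\]
By Lemma~\ref{lem:jb}(b), the first two identities give $t\|u'\|_{(0,\rho/2)}\lesssim\|e\|$ and $t\|v'\|_{(1-\rho/2,1)}\lesssim\|\overline e\|$. The same lemma gives $\|u'\|_{(\rho/2,1-\rho/2)}\lesssim\|u\|/t_*\lesssim\|g\|/t_*$. The third identity gives $t|v'|\le t|u'|+|\overline e|$ pointwise. Altogether,
\begin{equation}\label{eq:Kpre}
\|g-v\|+t\|v'\|\lesssim\cK(t,g)+(t/t_*)\|g\| .
\end{equation}

To remove the last term, choose $v_*\in X_0$ with
\[
\|g-v_*\|+t_*\|v_*'\|\lesssim\cK(t_*,g)\le(t_*/t)\,\cK(t,g).
\]
We apply~\eqref{eq:Kpre} to $g-v_*$, use $\cK(t,g-v_*)\le\cK(t,g)+t\|v_*'\|$, and add $v_*$ to the resulting function. This gives $v\in X$ with $\|g-v\|+t\|v'\|\lesssim\cK(t,g)$.

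It remains to correct the boundary values. With the minimizer $f\in H^1_0$ for $\cK(t,g)$, the trace inequality gives
\[
t\,v(0)^2+t\,v(1)^2\lesssim\|v-f\|^2+t^2\|(v-f)'\|^2\lesssim\cK(t,g)^2 .
\]
Subtracting $v(0)\psi_t$ and the corresponding layer at the other end finishes the proof.
\end{proof}

For $\eta\ge0$, we introduce the norm
\[
\|g\|_{*,\eta}^2:=\int_\eta^\infty\cK(t,g)^2\,\frac{\mathrm dt}{t^2},\qquad\text{which satisfies}\qquad\|g\|^2_{*,\eta}\le\min\big\{\|g\|^2_{*,0},\ \eta^{-1}\|g\|^2\big\}.
\]
Let $g$ vanish outside an interval $T\subset(0,1)$, and let $\varrho$ be the distance to $\partial T$. The identity $[L_2,H^1_0]_{1/2}=H^{1/2}_{00}$ of Lions and Magenes~\cite[Chapter~1]{LM} gives
\begin{equation}\label{eq:LM}
\|g\|^2_{*,0}\eqsim|g|^2_{H^{1/2}(\mathbb R)}\eqsim|g|^2_{H^{1/2}(T)}+\int_T\frac{g^2}\varrho\dd x .
\end{equation}
The passage from $\cK_X$ to an extension follows the polynomial case~\cite{BDM}.

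\begin{proposition}\label{prop:ext}
Let $X$ and $Y$ be spline spaces as above with the same $p$, $m$ and $h$. Let $g\in X_0$ and $0\le\eta\le h/p^2$. Then there is $U\in X\otimes Y$ that equals $g$ on the bottom edge of the unit square, vanishes on the other edges, and satisfies
\[
|U|^2_{H^1}+\|g\|^2_{*,0}\lesssim\|g\|^2_{*,\eta}.
\]
\end{proposition}
\begin{proof}
Let $(\phi_i)$ be an $L_2$-orthonormal basis of $X_0$ with $(\phi_i',\phi_j')=\mu_i^2\delta_{ij}$, and write $g=\sum g_i\phi_i$. By Lemma~\ref{lem:markov}, $\pi\le\mu_i\lesssim\omega$. With the layers of Lemma~\ref{lem:layer} in $Y$, the function $U(x,y):=\sum g_i\phi_i(x)\psi_{1/\mu_i}(y)$ has the required traces, and $|U|_{H^1}^2\lesssim\sum\mu_ig_i^2$. Moreover,
\[
\cK(t,g)^2\le\cK_X(t,g)^2=\sum_i\frac{t^2\mu_i^2}{1+t^2\mu_i^2}\,g_i^2 .
\]
Integration gives $\|g\|_{*,0}^2\lesssim\sum\mu_ig_i^2$. For $t_0:=\max\{\eta,1/\omega\}$, we have $t_0\mu_i\lesssim1$. Hence $\sum\mu_ig_i^2\lesssim\int_{t_0}^\infty\cK_X(t,g)^2t^{-2}\dd t$, and Lemma~\ref{lem:K} bounds this by $C\|g\|^2_{*,\eta}$.
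\end{proof}

\subsection{Proof of the upper bound}

We need three elementary estimates. The second is the classical compatibility condition for traces~\cite{Grisvard}.

\begin{lemma}\label{lem:elem}
(a) For $0<r\le R$, we have $\frac1R\|f\|^2_{(0,R)}\le\frac2r\|f\|^2_{(0,r)}+\frac{2R}r|f|^2_{H^{1/2}(0,R)}$.

(b) We have $\int_0^l(f(t)-f(-t))^2\,\mathrm dt/t\lesssim|f|^2_{H^{1/2}(-l,l)}$.

(c) If $f$ vanishes outside $T\subset(0,1)$ and $\eta>0$, then $\|f\|^2_{*,\eta}\lesssim|f|^2_{H^{1/2}(T)}+\int_Tf^2/(\varrho+\eta)\dd x$.
\end{lemma}
\begin{proof}
For (a), average $f(x)^2\le2f(y)^2+2(f(x)-f(y))^2$ over $x\in(0,R)$ and $y\in(0,r)$. For (b), insert $\pm f(y)$, average over $y\in(0,t)$, and use $|{\pm t}-y|\le2t$.

For (c), let $\chi:=\min\{1,\varrho/\eta\}$. Then $(1-\chi)^2/\eta$ and $\chi^2/\varrho$ are at most $2/(\varrho+\eta)$. The integral $\int_T(\chi(x)-\chi(y))^2(x-y)^{-2}\dd y$ is at most $4/\eta$, and it is at most $4/\varrho(x)$ if $\varrho(x)\ge2\eta$. Hence $|\chi f|^2_{H^{1/2}(T)}$ is bounded by the right-hand side of (c). Now estimate $\chi f$ by~\eqref{eq:LM} and $(1-\chi)f$ by $\eta^{-1}\|(1-\chi)f\|^2$.
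\end{proof}

Fix $u\in\widetilde W$ and put
\[
e_k:=|\cH_ku^{(k)}|^2_{H^1(\Omega^{(k)})}+\sum_{\ell\in\mathcal N_\Gamma(k)}\eta_{k\ell}^{-1}\|u^{(k)}-u^{(k,\ell)}\|^2_{\Gamma^{(k,\ell)}}.
\]
Then $\sum_k\alpha_ke_k\lesssim\|u\|_S^2$ by~\eqref{eq:energy}, and $|u^{(k)}|^2_{H^{1/2}(\partial\Omega^{(k)})}\lesssim e_k$ by the trace theorem. On $\Gamma=\Gamma^{(k,\ell)}$, let $f_{k\ell}:=u^{(k)}-u^{(\ell)}$ be the actual jump. Since $g_{k\ell}-f_{k\ell}=u^{(\ell)}-u^{(\ell,k)}$ and
\begin{equation}\label{eq:sum}
g_{k\ell}+g_{\ell k}=(u^{(k)}-u^{(k,\ell)})+(u^{(\ell)}-u^{(\ell,k)}),
\end{equation}
we have
\begin{equation}\label{eq:E}
|f_{k\ell}|^2_{H^{1/2}(\Gamma)}+\eta_{k\ell}^{-1}\|g_{k\ell}-f_{k\ell}\|_\Gamma^2+\eta_{k\ell}^{-1}\|g_{k\ell}+g_{\ell k}\|^2_\Gamma\lesssim e_k+e_\ell .
\end{equation}
For an end $\x$ of $\Gamma$, let $t$ be the arc length measured from $\x$, and define
\[
Q_{k\ell}(\x,\eta):=\int_0^{|\Gamma|}\frac{f_{k\ell}(t)^2}{t+\eta}\dd t .
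\]
By Assumption~\ref{ass:geo}, these quantities change only by bounded factors when we pass to the parameter domain of $\Omega^{(k)}$ and divide $\eta$ by $H_k$.

\begin{lemma}\label{lem:fat}
If $\Gamma^{(k,\ell)}$ is fat at $\x$, then $Q_{k\ell}(\x,\eta_{k\ell})\lesssim\Lambda^2(e_k+e_\ell)$.
\end{lemma}
\begin{proof}
Let $\Omega^{(k)}$ be the patch that was fattened or for which $\x$ is not a corner. Its dual B-splines on $\Gamma$ have at most $m$ knots at $\x$, so Lemma~\ref{lem:radius} applies to $g:=g_{k\ell}$. We work in its parameter domain and choose the coordinate such that $\x=0$ and $\Gamma=(0,l)$, where $l\eqsim1$. Write $f:=f_{k\ell}$, $\rho:=\rho_k$, $\eta:=\eta_{k\ell}/H_k\le\rho$ and $E:=|f|^2_{H^{1/2}(0,l)}+\eta^{-1}\|g-f\|^2_{(0,l)}$.

Let $R:=\min\{3\rho,l\}\eqsim\rho$ and $Z:=\|g\|^2_{(0,R)}/R$. Choose the integer $I$ such that $r:=2^{-I}l$ lies in $(c_0\rho/10,c_0\rho/5]$. Then $1\le I\lesssim\Lambda$. Lemma~\ref{lem:radius} with $\nu\ge1$ gives
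\[
\frac1r\|g\|^2_{(0,r)}\le\int_0^r\frac{g^2}x\dd x\le\frac{r^2}{2c_0^2\rho^3}\,RZ\le\frac3{50}Z .
\]
We pass from $g$ to $f$, apply Lemma~\ref{lem:elem}(a), and pass back to $g$. This gives
\[
Z\le\frac8r\|g\|^2_{(0,r)}+CE\le\frac{12}{25}Z+CE .
\]
So $Z\lesssim E$, and therefore
\[
\int_0^r\frac{f^2}{x+\eta}\dd x\le2\int_0^r\frac{g^2}x\dd x+2E\lesssim E .
\]

Let $s_i^2$ be the mean of $f^2$ on $T_i:=(2^{i-1}r,2^ir)$ for $0\le i\le I$. Since $\eta\lesssim r$, we have $s_0^2\lesssim E$. By the triangle inequality in $L_2(T_i\times T_{i-1})$,
\[
(s_i-s_{i-1})^2\lesssim\int_{T_i}\int_{T_{i-1}}\frac{(f(x)-f(y))^2}{(x-y)^2}\dd y\dd x ,
\]
and the right-hand sides add up to at most $E$. Hence $s_i^2\lesssim(1+i)E$ and $\int_r^lf^2\,\mathrm dx/x\le\sum_{i=1}^Is_i^2\lesssim I^2E$. Finally, $E\lesssim e_k+e_\ell$ by~\eqref{eq:E}.
\end{proof}

\begin{lemma}\label{lem:thin}
If $\Gamma^{(k,\ell)}$ is thin at $\x$, then $Q_{k\ell}(\x,\overline\eta_{k\ell})\lesssim\Lambda^2\sum_ie_i$, where the sum runs over the patches that meet in $\x$.
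\end{lemma}
\begin{proof}
Let $l\eqsim H_k$ be the length of the shortest arc that ends in $\x$, and parameterize all these arcs by arc length from $\x$. Each patch $\Omega^{(i)}$ at $\x$ lies between two of them. Let $D_i(t)$ be the difference of the values of $u^{(i)}$ on these two arcs. By Lemma~\ref{lem:elem}(b), $\int_0^lD_i^2\,\mathrm dt/t\lesssim e_i$.

If $\x$ is an interior vertex, we go around it from $\Omega^{(k)}$ to $\Omega^{(\ell)}$ without crossing $\Gamma^{(k,\ell)}$. If $\x\in\partial\Omega$, we go from each side of $\Gamma^{(k,\ell)}$ to the Dirichlet boundary, where the traces vanish. In both cases, telescoping gives
\[
f_{k\ell}(t)=\sum_i\pm D_i(t)+\sum_{\{i,j\}\ne\{k,\ell\}}\pm f_{ij}(t)\qquad\text{for } 0<t<l ,
\]
where the second sum runs over the other interfaces at $\x$. By Assumption~\ref{ass:vertex}, these are fat at $\x$ and satisfy $\eta_{ij}\lesssim\overline\eta_{k\ell}$. So Lemma~\ref{lem:fat} bounds the part of $Q_{k\ell}(\x,\overline\eta_{k\ell})$ with $t<l$. Since $\overline\eta_{k\ell}\lesssim l\eqsim|\Gamma^{(k,\ell)}|$, Lemma~\ref{lem:elem}(a) bounds the remainder by a multiple of this part plus $|f_{k\ell}|^2_{H^{1/2}(\Gamma^{(k,\ell)})}$.
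\end{proof}

\begin{lemma}\label{lem:edge}
Let $\x$ and $\x'$ be the ends of $\Gamma^{(k,\ell)}$. Then
\[
|\cH_kg_{k\ell}|^2_{H^1(\Omega^{(k)})}+|\cH_\ell g_{\ell k}|^2_{H^1(\Omega^{(\ell)})}\lesssim e_k+e_\ell+Q_{k\ell}(\x,\overline\eta_{k\ell})+Q_{k\ell}(\x',\overline\eta_{k\ell}).
\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $\mathcal R$, and let $h_k\ge h_\ell$ without loss of generality. In the parameter domain of $\Omega^{(k)}$, we use Proposition~\ref{prop:ext} with $\eta=\overline\eta_{k\ell}/H_k=\widehat h_k/p^2$. Together with Lemma~\ref{lem:elem}(c) and~\eqref{eq:E}, it gives
\[
|\cH_kg_{k\ell}|^2_{H^1(\Omega^{(k)})}+\|g_{k\ell}\|^2_{*,0}\lesssim\|f_{k\ell}\|^2_{*,\eta}+\eta^{-1}\|g_{k\ell}-f_{k\ell}\|^2\lesssim\mathcal R .
\]
By~\eqref{eq:LM}, the bound for $\|g_{k\ell}\|_{*,0}$ carries over to the parameter domain of $\Omega^{(\ell)}$. There, Proposition~\ref{prop:ext} with $\eta=\eta_{k\ell}/H_\ell=\widehat h_\ell/p^2$ gives
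\[
|\cH_\ell g_{\ell k}|^2_{H^1(\Omega^{(\ell)})}\lesssim\|g_{k\ell}\|^2_{*,0}+\eta^{-1}\|g_{k\ell}+g_{\ell k}\|^2\lesssim\mathcal R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the framework of~\cite{MDT}. The extreme eigenvalues of $M_{\mathrm{sD}}F$ are the extreme values of
\begin{equation}\label{eq:rayleigh}
\frac{\mu^\top M_{\mathrm{sD}}\mu}{\mu^\top F^{-1}\mu}=\frac{\|B_D^\top\mu\|_S^2}{\min\{\|u\|_S^2:u\in\widetilde W,\ Bu=\mu\}} .
\end{equation}
Since $BB_D^\top=I$ and $B_D^\top\mu\in\widetilde W$, this quotient is at least $1$. It remains to show $\|w\|_S^2\lesssim\Lambda^2\|u\|_S^2$ for $w:=B_D^\top Bu$. As in~\cite{STT}, the definitions give
\begin{equation}\label{eq:w}
w^{(k)}=\sum_{\ell\in\mathcal N_\Gamma(k)}\beta_{k\ell}\,g_{k\ell},\qquad w^{(k,\ell)}=-\beta_{k\ell}\,g_{\ell k},\qquad\alpha_k\beta_{k\ell}^2\le\min\{\alpha_k,\alpha_\ell\}.
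\end{equation}
As the number of neighbors is bounded, \eqref{eq:energy} yields
\[
\|w\|_S^2\lesssim\sum_k\sum_{\ell\in\mathcal N_\Gamma(k)}\min\{\alpha_k,\alpha_\ell\}\Big(|\cH_kg_{k\ell}|^2_{H^1(\Omega^{(k)})}+\frac\delta{\eta_{k\ell}}\|g_{k\ell}+g_{\ell k}\|^2_{\Gamma^{(k,\ell)}}\Big).
\]
By~\eqref{eq:sum}, the penalty terms add up to at most $C\|u\|_S^2$. To the other terms, we apply Lemma~\ref{lem:edge}, and then Lemma~\ref{lem:fat} or Lemma~\ref{lem:thin} at each end. Whenever $e_i$ appears in the bound for $\Gamma^{(k,\ell)}$, we have $\min\{\alpha_k,\alpha_\ell\}\lesssim\alpha_i$ by Assumption~\ref{ass:vertex}. Each $e_i$ appears a bounded number of times. So these terms add up to at most $C\Lambda^2\sum_i\alpha_ie_i\lesssim\Lambda^2\|u\|_S^2$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{lemma}\label{lem:min}
Under Assumptions~\ref{ass:geo} and~\ref{ass:grid}, the smallest eigenvalue of $M_{\mathrm{sD}}F$ is $\lesssim1$.
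\end{lemma}
\begin{proof}
Choose $\mu$ such that one function $g_{k\ell}$ is a dual B-spline $b$ and all others vanish. Let $A:=\min\{\alpha_k,\alpha_\ell\}\,\delta\,\eta_{k\ell}^{-1}\|b\|^2_{\Gamma^{(k,\ell)}}$. By~\eqref{eq:sum}, the denominator in~\eqref{eq:rayleigh} is $\gtrsim A$. By~\eqref{eq:w} and Proposition~\ref{prop:ext} with $\eta=\eta_{k\ell}/H_k$, the numerator is $\lesssim A$.
\end{proof}

It thus suffices to find $u\in\widetilde W$ for which $\|w\|_S^2/\|u\|_S^2$ is large. We use the following consequence of the trace theorem. If $w^{(\ell)}$ vanishes outside $\Gamma^{(k,\ell)}$ and $t$ is the arc length from an end of this interface, then
\begin{equation}\label{eq:hardy}
\|w\|_S^2\gtrsim\alpha_\ell\,|w^{(\ell)}|^2_{H^{1/2}(\partial\Omega^{(\ell)})}\gtrsim\alpha_\ell\int_{\Gamma^{(k,\ell)}}\frac{w^{(\ell)}(t)^2}t\dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
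Let $y$ be the parameter on the edge of $\Omega^{(k)}$, shifted such that $y=0$ at $\x$. Let $l\eqsim1$ be the smaller of the parameter lengths of the two interfaces, and let $\rho:=\rho_k$. In the variable $y$, the trace spaces of all three patches are spline spaces whose B-splines have supports of length $\lesssim\rho$.

We take a cut-off function of Ehrenpreis type, cf.~\cite[Chapter~I]{Hormander}. Let $\chi$ be the convolution of the indicator function of $[-\frac32,\frac32]$ with one normalized centered box of width $\frac12$ and $q$ such boxes of width $\frac1{2q}$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$, $|\chi'|\le2$ and $|\chi^{(q)}|\le(4q)^q$. Let $r_i:=2^iC_*\rho$, with a constant $C_*\lesssim1$ chosen below, and let $I$ be the largest integer with $r_{2I}\le l/4$. We may assume that $I$ exceeds any given constant, since otherwise $\rho\gtrsim1$ and there is nothing to prove. Then $I\eqsim1+\log(1/\rho)$. Define
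\[
\phi(y):=\sum_{i=1}^I\big(\chi(y/r_{I+i})-\chi(y/r_i)\big).
\]
This function is even and supported in $r_1\le|y|\le l/2$. It satisfies $|\phi'(y)|\le4/|y|$ and $|\phi^{(q)}(y)|\le(8q/|y|)^q$, and $\phi\ge i$ for $r_{i+1}\le|y|\le r_{I+1}$. Its radial extension to the half-plane has energy $\lesssim I$. Hence
\[
\|\phi\|^2_{*,0}\lesssim I\qquad\text{and}\qquad\int_0^l\frac{\phi^2}y\dd y\gtrsim I^3 .
\]

Let $P\phi:=\sum_i\lambda_i(\phi)b_i$ be the quasi-interpolant in one of the three trace spaces. For the two neighbors, we apply it to the restriction of $\phi$ to their interface. If $C_*$ is large, $P\phi$ involves only B-splines whose supports contain no vertex, and these are dual. The operator $P$ is local and reproduces polynomials of degree $p$. By~\eqref{eq:deboor} and Taylor's formula, $\phi-P\phi$ vanishes for $|y|\le r_0$. For $|y|\ge r_0$, it is bounded by $(C\rho/|y|)^q$, where $C$ does not depend on $C_*$. We choose $C_*\ge2C$. With $\eta:=\eta_{k\ell}/H_k\gtrsim\rho/q^3$, we obtain
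\[
\eta^{-1}\|\phi-P\phi\|^2\lesssim q^34^{-q}\lesssim1\qquad\text{and}\qquad\int\frac{(\phi-P\phi)^2}{|y|}\dd y\lesssim1 .
\]

Define $u\in\widetilde W$ by taking these quasi-interpolants for $u^{(k)}$ and for the two functions $u^{(k,\ell)}$, and zero for all other components. Proposition~\ref{prop:ext} gives $\|u\|_S^2\lesssim\alpha_k(I+\delta)$. For either neighbor, \eqref{eq:w} shows that $w^{(\ell)}$ equals $-\beta_{\ell k}u^{(k,\ell)}$ on $\Gamma^{(k,\ell)}$ and vanishes elsewhere. So~\eqref{eq:hardy} gives $\|w\|_S^2\gtrsim\alpha_kI^3$. The largest eigenvalue is therefore $\gtrsim I^2/\delta$, and Lemma~\ref{lem:min} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Let $I:=\lfloor\log_4p\rfloor$, which we may assume to be large. On $\Omega^{(k)}=(0,1)^2$, put
\[
z:=(1-x)(1-y)\qquad\text{and}\qquad\phi:=\sum_{i=1}^I\big(z^{2^i}-z^{2^{I+i}}\big).
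\]
This polynomial belongs to $V^{(k)}$ and vanishes at the origin. Take its traces for $u^{(k)}$ and for both functions $u^{(k,\ell)}$, and zero for all other components. Then $u\in\widetilde W$, and the penalty terms vanish. Since $(\nabla z^a,\nabla z^b)=2ab/((a+b)^2-1)\lesssim\min\{a/b,b/a\}$, we have $\|u\|_S^2\lesssim I$.

Let $2^{-I-1}\le x\le2^{-I/2}$. Then $(1-x)^{2^i}\ge1/2$ for $i\le I/2-1$, and $\sum_{i\ge1}(1-x)^{2^{I+i}}<1$. So $\phi(x,0)\gtrsim I$ on this interval. Now~\eqref{eq:w} and~\eqref{eq:hardy} give $\|w\|_S^2\gtrsim I^3$, and Lemma~\ref{lem:min} finishes the proof.
\end{proof}

\end{document}
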